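# How Flat Can Feynman–Kac Weights Be? A Minimax Drift for Compositional Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

How small can the spatial oscillation of the Feynman–Kac log-weight rate be made when diffusion experts are multiplied with positive exponents of sum $B$? For data in a ball of radius $R$, Kim, Ahn and Chertkov obtained an oscillation of order $P=R^2\,\mathrm{SNR}$ per unit of log-SNR. They showed that their knob $\lambda=1/B$ is the only one in a finite-parameter family that gives a two-sided bound. We optimize over general drifts.

For one expert in $\mathbb R^d$, we construct a smooth position-dependent knob between $1/B$ and $1$ with oscillation at most $(1+\varepsilon)|B-1|d/2$. This holds for every data distribution, without compactness or bounded-divergence assumptions. The ratio of any two importance weights is then polynomial in the SNR, where the previous guarantee was exponential. For data in a ball, $d$ improves to the root $c<\min(P,d)$ of $c^2=B(P-c)(d-c)$. As $P\to\infty$, no drift of subexponential size beats $|B-1|c/2$ in the worst case, in fixed or growing dimension.

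For several experts, none carrying more than half of $B$, the minimax oscillation is asymptotic to $\frac12\big(BP+(1-B)_+c\big)$. Thus the divergence term can be reduced to a size set by the dimension, whereas the disagreement term cannot be reduced in the worst case.

## 1 Introduction

**The problem setting.** Let $p_t^{(1)},\dots,p_t^{(K)}$ be the marginals of $K$ linear diffusion models, indexed by $t=\log\mathrm{SNR}$. Fix $\beta_k>0$ and put $B=\sum_k\beta_k$. Weighted particles can follow the product-of-intermediate-experts (PoIE) trajectory

$$\rho_t=\prod_k\big(p^{(k)}_t\big)^{\beta_k}.\tag{1}$$

Each proposal drift $f$ determines the log-weight rate $h[f]$ that makes them do so. Constants cancel when weights are normalized, so the relevant size is $\operatorname{osc}h=\sup_xh-\inf_xh$.

**Overview of existing methods.** Kim, Ahn and Chertkov [1] multiply the composed score by a constant $\lambda$. For data of diameter $D$, their choice $\lambda=1/B$ gives
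$$\operatorname{osc}h\le\tfrac14\big(B+|1-B|\big)D^2\,\mathrm{SNR}$$
[1, App. F]. For a single noncompact expert, their two-sided bound assumes a bounded score divergence. They identify two limitations [1, Sec. 9.2]: the bound degenerates at zero noise, and uniqueness is known only within their family. Other drift-selection methods fit a few coefficients to the particles [5–7].

**Overview of derivations.** For one expert and $B\ne1$, the quantity $2h/(B-1)$ is at most $d$ when $\lambda=1/B$, and at least $0$ when $\lambda=1$. A single drift can satisfy both inequalities up to an arbitrarily small loss. We obtain it by spreading the posterior variance along a short segment of the score flow. For the lower bounds, we build two separated clusters whose masses under (1) grow at the most different rates possible.

**Main results.** Write $\Omega$ for the worst-case oscillation of the best drift of subexponential size. Theorems 6.1 and 6.4 give the following values as $P\to\infty$ with $\log d=o(P)$, where $\kappa=1-(2\max_k\beta_k/B-1)_+^2$.

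| Setting | Asymptotic value of $\Omega$ |
|---|---|
| $K=1$ | $\frac12\lvert B-1\rvert\,c$ |
| $\max_k\beta_k\le B/2$, $d\ge3$ | $\frac12\big(BP+(1-B)_+c\big)$ |
| any $K\ge2$, $3\le d=o(P)$ | $\frac12B\kappa P$ |

For $K=1$, the worst case of $\lambda=1/B$ is exactly $\frac12|B-1|P$. It is therefore suboptimal by the factor $P/c>P/d$. In the second row with $B\ge1$, that same knob is asymptotically optimal among all these drifts.

**Limitations.** The results concern exact scores, positive exponents and continuous time. Each evaluation of the new drift requires an auxiliary ODE solve. We report no experiments.

## 2 Background: Weighted stochastic differential equations

For a smooth positive $\rho$, define the weighted divergence
$$\mathcal Df=\rho^{-1}\nabla\cdot(\rho f)=\nabla\cdot f+f\cdot\nabla\log\rho .$$
If $f$ is $C^1$ and both $f$ and $\mathcal Df$ are $\rho$-integrable, integration against cutoff functions gives
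$$\int\rho\,\mathcal Df=0.\tag{2}$$

Write $Z_t=\int\rho_t$ and $\bar\rho_t=\rho_t/Z_t$. Given a drift $f_t$ and a continuous Langevin strength $g_t\ge0$, consider
$$dx_t=\Big(f_t+\tfrac{g_t^2}{2}\nabla\log\rho_t\Big)dt+g_t\,dW_t,\qquad d\log w_t=h_t(x_t)\,dt,\tag{3}$$
with $x_{t_0}\sim\bar\rho_{t_0}$, $w_{t_0}=1$ and
$$h=h[f]=\partial_t\log\rho+\mathcal Df.\tag{4}$$
The Fokker–Planck equation forces (4) if the weighted density is to be $\rho_t/Z_{t_0}$ [1, 4, 5]. The rate does not depend on $g_t$. Appendix C verifies that (3) has this weighted density for our drift.

## 3 Preliminary lemma: Averaging along a flow

**Lemma 3.1.** *Let $\rho>0$ and $V\ge0$ be smooth. Let $b$ be a smooth vector field of at most linear growth such that*
$$\mathcal Db\ge V-c$$
*for a constant $c>0$. Fix $\varepsilon>0$ and put $T=c^{-1}\log(1+1/\varepsilon)$. Let $\dot y_r=-b(y_r)$ with $y_0=x$, and define*
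$$G_r(x)=V(y_r)\exp\Big(-\int_0^r\mathcal Db(y_s)\,ds\Big),$$
$$\theta=\int_0^T\big((1+\varepsilon)e^{-cr}-\varepsilon\big)G_r\,dr,\qquad \psi=\int_0^Te^{-cr}G_r\,dr.$$
*Then $\theta$ and $\psi$ are smooth, $0\le\theta\le\psi\le1$, and*
$$V-\mathcal D(\theta b)=(1+\varepsilon)\,c\,\psi .$$

*Proof.* Linear growth makes the flow complete, so all these functions are smooth. The kernel $j(r)=(1+\varepsilon)e^{-cr}-\varepsilon$ satisfies $j(0)=1$, $j(T)=0$ and $0\le j(r)\le e^{-cr}$ on $[0,T]$.

**Bounds.** The kernel inequality gives $0\le\theta\le\psi$. Since $\mathcal Db+c\ge V$,
$$\psi\le\int_0^TV(y_r)\,e^{-\int_0^rV(y_s)ds}\,dr\le1.$$

**Identity.** The flow property gives $G_{r+s}(x)=G_r(y_s)\exp\big(-\int_0^s\mathcal Db(y_q)\,dq\big)$. Differentiating at $s=0$ yields $\partial_rG_r=-\mathcal D(G_rb)$. Hence
$$\mathcal D(\theta b)=-\int_0^Tj\,\partial_rG_r\,dr=V+\int_0^Tj'G_r\,dr=V-(1+\varepsilon)c\psi.\qquad\blacksquare$$

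## 4 Problem setting

### 4.1 Diffusion models

After rescaling space and time [1, App. B], every linear diffusion model has the form
$$p_t^{(k)}=\nu_k*\mathcal N(0,\tau I),\qquad \tau=e^{-t}=1/\mathrm{SNR}.$$
The data laws $\nu_k$ are supported in the centered ball of radius $R$, and $P=R^2/\tau$. We allow $R=\infty$, which imposes no restriction. Statements about particles assume that $Z_t$ is locally bounded, which is automatic when $R<\infty$.

### 4.2 Posterior statistics

Let $m_k(x)$ and $\Sigma_k(x)$ be the posterior mean and covariance of a data point $y\sim\nu_k$ given its noisy version $x$. With $\alpha_k=\beta_k/B$, put
$$m=\sum_k\alpha_km_k,\quad V=\frac1\tau\sum_k\alpha_k\operatorname{Tr}\Sigma_k,\quad \Delta=\frac1\tau\sum_k\alpha_k|m_k-m|^2,\quad Q=\frac{|m-x|^2}{\tau}.$$
Differentiating the Gaussian convolution gives Tweedie's identities in the form
$$\nabla\log\rho=\frac B\tau(m-x),\qquad\nabla\cdot m=V,\qquad\partial_t\log\rho=\frac B2\,(d-V-Q-\Delta).\tag{5}$$

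Each $m_k$ has at most linear growth. Indeed, if $\nu_k(|y|\le r_0)\ge\frac12$, Jensen's inequality gives
$$e^{|m_k-x|^2/2\tau}\le\Big(\int e^{-|y-x|^2/2\tau}\nu_k(dy)\Big)^{-1}\le2e^{(|x|+r_0)^2/2\tau}.$$

When $R<\infty$, we also have
$$V+\Delta+|m|^2/\tau\le P,\qquad\Delta\le\kappa P.\tag{6}$$
The first inequality bounds the average posterior second moment. For the second, $\Delta$ is convex in each $m_k$, so its maximum over the ball is attained with all $|m_k|=R$. There $\Delta=P-|m|^2/\tau$ and $|m|\ge(2\max_k\alpha_k-1)_+R$.

## 5 Main results: Set-up

### 5.1 The constant-knob family

The drifts of [1] are $f^\lambda=\frac{\lambda B}2(m-x)$. By (4) and (5),
$$h[f^\lambda]=\frac{B(\lambda B-1)}2\,Q+\frac{B(1-\lambda)}2\,(d-V)-\frac B2\Delta .$$
In particular,
$$h[f^{1/B}]=\frac{B-1}2\,(d-V)-\frac B2\Delta.\tag{7}$$

**Remark 5.1 (Worst cases of constant knobs).** Let $K=1$ and $B\ne1$.

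For equal atoms at $\pm Re_1$, we have $V=P\operatorname{sech}^2(Rx_1/\tau)$. Together with (6), this shows that the worst-case oscillation of (7) is exactly $\frac12|B-1|P$.

For $d=1$ and $\nu_1=\sum_{n\ge1}2^{-n}\delta_{n^2}$, every constant knob has infinite oscillation. As $x\to-\infty$, we have $Q\to\infty$ and $V\to0$, which excludes $\lambda\ne1/B$. The continuous function $m$ also passes through the midpoint of every gap $(n^2,(n+1)^2)$. There $V\ge n^2/\tau$, which excludes $\lambda=1/B$.

### 5.2 The critical variance

For $R<\infty$, let $c=c(P,d)$ be the unique solution in $(0,\min(P,d))$ of
$$c^2=B(P-c)(d-c).\tag{8}$$
It exists because $c^2/((P-c)(d-c))$ increases from $0$ to $\infty$ on this interval. It is increasing in $P$ and $d$, and homogeneous of degree one in $(P,d)$. For $R=\infty$, set $c=d$. Define
$$\gamma=\frac{d-c}{c},\qquad b(x)=\frac{(1+2\gamma)\,m(x)-x}{1+2\gamma+B\gamma^2}.\tag{9}$$

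**Lemma 5.2.** *The field (9) satisfies $\mathcal Db\ge V-c$.*

*Proof.* If $R=\infty$, then $b=m-x$ and $\mathcal Db=V-d+BQ$. Otherwise put $N=1+2\gamma+B\gamma^2$. By (5) and (6),
$$N\,\mathcal Db=(1+2\gamma)V-d+\frac B\tau\Big(|m-x+\gamma m|^2-\gamma^2|m|^2\Big)\ge NV-d-B\gamma^2P.$$
We have $d=(1+\gamma)c$, and (8) gives $B\gamma^2(P-c)=\gamma c$. Thus $d+B\gamma^2P=Nc$. $\blacksquare$

### 5.3 The minimax oscillation

A lower bound needs some restriction on the drift, since solving a weighted Poisson equation makes the rate constant [5]. We restrict only its size. For $R<\infty$, let
$$\mathcal F_M=\{f\in C^1:\ |f(x)|\le M(R+|x|)\},\qquad \Omega=\sup_{\nu_1,\dots,\nu_K}\ \inf_{f\in\mathcal F_M}\operatorname{osc}h[f].$$
The drift may depend on the experts in any way. By scaling, $\Omega$ depends only on $P$, $d$, $M$ and the exponents. Put $M_0=\frac12(1+|B-1|)$.

## 6 Main results: Optimal log-weight rate

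### 6.1 Result 1: Position-dependent knob ⟹ bounded divergence term

**Theorem 6.1.** *Take any data laws, any positive exponents and any $\varepsilon>0$. Let $\theta$ and $\psi$ be given by Lemma 3.1 for the field (9). The drift*
$$f^\star=\tfrac12(m-x)+\tfrac{B-1}2\,\theta\,b$$
*is smooth in $(t,x)$, has at most linear growth, and has rate*
$$h[f^\star]=\frac{B-1}{2}\big(d-(1+\varepsilon)c\,\psi\big)-\frac B2\Delta,\qquad0\le\psi\le1.\tag{10}$$
*In particular, for one expert,*
$$\operatorname{osc}h[f^\star]\le(1+\varepsilon)\frac{|B-1|\,c}2\le(1+\varepsilon)\frac{|B-1|\,d}2.$$
*If $R<\infty$, then $f^\star\in\mathcal F_{M_0}$.*

*Proof.* Lemma 5.2 allows us to apply Lemma 3.1. By (4) and (7),
$$h[f^\star]=\frac{B-1}2\big(d-V+\mathcal D(\theta b)\big)-\frac B2\Delta,$$
which is (10). For one expert, $\Delta=0$. The quantities $b$, $V$, $\rho$ and $c$ are smooth in $(t,x)$, so $\theta$ is too. The growth claims follow from $0\le\theta\le1$, the linear growth of $m$, and $|b|\le|m|+|x|$. $\blacksquare$

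**Remark 6.2 (The knob).** With $R=\infty$, the drift is $f^{\lambda(x)}$ for
$$\lambda(x)=\frac{1-\theta(x)}B+\theta(x).$$
It lies between the choices $1/B$ of [1] and $1$ of [3]. Both $\theta$ and $\psi$ come from one trajectory of duration $\log(1+1/\varepsilon)/d$, using only scores and their divergences. No derivative of $\theta$ has to be evaluated.

**Corollary 6.3 (Polynomial weights).** *Let $K=1$ and run (3) with $f^\star$ and any Langevin strength. The weights of any two particles always satisfy*
$$\frac{w_t}{w_t'}\le\Big(\frac{\mathrm{SNR}_t}{\mathrm{SNR}_{t_0}}\Big)^{(1+\varepsilon)|B-1|d/2}.$$
*If $R<\infty$, then uniformly in the starting time,*
$$\frac{w_t}{w_t'}\le\Big(1+\frac{eP_t}{d}\Big)^{(1+\varepsilon)|B-1|d/2}.$$

*Proof.* Integrate the oscillation bound. The first claim uses $c\le d$. The second uses $dt=dP/P$ and
$$\int_0^P\min(p,d)\,\frac{dp}p\le d\log(1+eP/d).\qquad\blacksquare$$

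At $B=1$, equation (8) gives $\frac12\int_0^Pc(p,d)\,dp/p=\frac d2\log(1+P/d)$. To first order in $B-1$, and up to the factor $1+\varepsilon$, the integrated bound is therefore $|B-1|$ times the Shannon capacity of the Gaussian channel.

### 6.2 Result 2: Subexponential drift ⟹ no further improvement

**Theorem 6.4.** *Fix the exponents. Consider any sequence with $P\to\infty$, $M\ge M_0$ and $\log(dM)=o(P)$.*

*(a) If $K=1$ and $B\ne1$, then $\Omega\sim\frac12|B-1|c$. Moreover,*
$$\sup_{\nu_1}\inf_{f\in\mathcal F_M}\operatorname{Var}_{\bar\rho}h[f]\sim\tfrac1{16}(B-1)^2c^2 .$$

*(b) If $\max_k\beta_k\le B/2$ and $d\ge3$, then $\Omega\sim\frac12\big(BP+(1-B)_+c\big)$. For $B\ge1$, the drift $f^{1/B}$ attains this value.*

*(c) If $K\ge2$ and $3\le d=o(P)$, then $\Omega\sim\frac12B\kappa P$.*

The proof uses two lemmas, proved in Appendices A and B. Normalize $\tau=1$, so that $P=R^2$. For a law $\nu$, let $\bar V(\nu)$ denote $\mathbb E_{\bar\rho}V$ for the single expert $\nu$ with exponent $B$.

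**Lemma 6.5 (Two clusters).** *Fix $\delta\in(0,1]$ and work in the regime of Theorem 6.4. Let $\nu$ be supported in $\{|y|\le2R,\ y_1\ge\delta R\}$. Let $a_1,\dots,a_K$ be orthogonal to its support, with $|a_k|\le2R$ and $\sum_k\beta_ka_k=0$. Put*
$$\Gamma=\tfrac12\Big(\sum_k\beta_k|a_k|^2+(1-B)\bar V(\nu)\Big).$$
*There is $\omega>0$ such that the experts $\nu_k\propto e^{|a_k|^2/2}\delta_{a_k}+\omega\nu$ satisfy*
$$\operatorname{osc}h[f]\ge|\Gamma|-o(1)$$
*uniformly over $f\in\mathcal F_M$. If $K=1$, they also satisfy $(2+o(1))\sqrt{\operatorname{Var}_{\bar\rho}h[f]}\ge|\Gamma|-o(1)$.*

**Lemma 6.6 (Clusters of critical variance).**

*(i) For fixed $d$, the uniform law on a cube of half-side $\ell$ has $\bar V\to d$ as $\ell\to\infty$.*

*(ii) The uniform law on a sphere of radius $\sqrt{P'}$ in an $n$-dimensional affine subspace, $n\ge2$, has*
$$\bar V\ge\big(1-n^{-1}\big)\big(1-(2n)^{-1/2}\big)\,c(P',n).$$

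*Proof of Theorem 6.4.*

**Upper bounds.** Equations (6) and (10), with $\varepsilon\downarrow0$, give
$$\Omega\le\tfrac12\big(B\kappa P+|B-1|c\big).$$
Here $\kappa=0$ in (a), $\kappa=1$ in (b), and $c\le d=o(P)$ in (c). This leaves (b) with $B\ge1$, which follows from (7) and $0\le(B-1)V+B\Delta\le BP$. The variance bound follows from $\operatorname{Var}h\le(\operatorname{osc}h)^2/4$.

**Lower bounds.** By passing to subsequences, assume that $d$ is fixed or tends to infinity. In the latter case, let $\nu^\delta$ be uniform on the sphere with center $\delta Re_1$ and radius $R\sqrt{1-\delta^2}$, in the directions $e_4,\dots,e_d$. Lemma 6.6(ii), with the monotonicity and homogeneity of $c$, gives
$$\bar V(\nu^\delta)\ge(1-\delta^2-o(1))\,c(P,d).$$
Now apply Lemma 6.5 as follows.

- **Case (a).** Take $a_1=0$. If $d$ is fixed, take $\nu$ uniform on the cube with center $Re_1/2$ and half-side $R/(4\sqrt d)$, so that $\bar V\to d\ge c$. Otherwise take $\nu^\delta$, and let $\delta\downarrow0$ after the limit. Since $c$ is bounded away from zero, the additive errors are negligible.

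- **Case (b).** There is a closed, possibly degenerate, planar polygon with side lengths $\beta_k$. Its edge directions give $a_k\in\operatorname{span}(e_2,e_3)$ with $|a_k|=R$ and $\sum_k\beta_ka_k=0$. If $B\ge1$ or $d$ is fixed, take $\nu=\delta_{Re_1}$, so that $\Gamma=BP/2$. Otherwise take $\nu^\delta$ and let $\delta\downarrow0$.

- **Case (c).** By (b), we may assume $\alpha_1>\frac12$, so $\kappa=4\alpha_1(1-\alpha_1)$. Take $a_1=2(1-\alpha_1)Re_2$, $a_k=-2\alpha_1Re_2$ for $k\ge2$, and $\nu=\delta_{\sqrt\kappa Re_1}$. Then $\Gamma=B\kappa P/2$. All these points are at distance $R$ from $(1-2\alpha_1)Re_2$. Moving that center to the origin changes $M$ by at most a factor of two. $\blacksquare$

### 6.3 Result 3: An atom and a cube ⟹ no time-uniform bound

In fixed dimension, one data law is hard at every sufficiently small noise level.

**Proposition 6.7.** *Fix $d$, $R<\infty$ and $B\ne1$. Let $K=1$ and $\nu_1=\frac12\delta_0+\frac12\nu$, where $\nu$ is the cube law of case (a). If $f_t\in\mathcal F_{M_t}$ and $\log M_t=o(\mathrm{SNR}_t)$, then*
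$$\liminf_{t\to\infty}\ \operatorname{osc}h_t\ge\tfrac12|B-1|\,d .$$

The proof is in Appendix A. It follows that
$$\int_{t_0}^t\operatorname{osc}h_s\,ds\ge\big(\tfrac12|B-1|d-o(1)\big)\log\mathrm{SNR}_t .$$
For smooth drifts and $g_t>0$, the path law of (3) has full support. A continuous path can spend all but arbitrarily little time where $h_s$ is nearly maximal, or nearly minimal. The integral is thus the width of the essential range of $\log w_t$, and the exponent in Corollary 6.3 is optimal as $\varepsilon\downarrow0$.

## 7 Related works and scope

**Weighted sampling from products of diffusion models.** The trajectory (1) comes from [2]. Its Feynman–Kac correction is due to [3] and was generalized in [4, 8]. The closest work is [1]. From it we take the question of two-sided bounds, formula (7), and the use of Tweedie's identities, including the one-sided bound on the score divergence. Our drift lies outside its constant-coefficient families, so its uniqueness statements are unaffected.

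**Drift control.** DriftLite [5] minimizes $\operatorname{Var}_{\bar\rho}h$ over the span of a few vector fields. The methods of [6, 7] use further fields or a finite-step objective. Theorem 6.4(a) gives the worst-case value of this variance for annealing, over all drifts of subexponential size.

**Averaging along flow lines.** Non-equilibrium importance sampling [9, 10] reduces variance by integrating along trajectories with Jacobian factors. Lemma 3.1 uses the same device. The additional ingredient is Lemma 5.2, which makes the Jacobian and density factors compensate for the posterior variance pointwise.

**Mass teleportation.** It is well known that tempering shifts mass between modes of different widths [11], and that such shifts obstruct transport [12]. Recent quantitative results bound Wasserstein length [13] and weight variance [14] from below. Our lower bounds rest on this mechanism. They identify the extremal clusters for (1), which is what makes the constants match.

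## 8 Discussion

### 8.1 Summary of contributions

For one expert, the bounded-divergence assumption of [1] can be removed, and the accumulated log-weight range can be reduced from order $R^2\,\mathrm{SNR}$ to order $d\log\mathrm{SNR}$. The latter is optimal, including its leading constant. For several experts, growth linear in the SNR is unavoidable.

### 8.2 Limitations of theoretical results

Minimax optimality does not give an improvement on each instance. For one Gaussian expert, (7) is already constant, whereas (10) generally is not. The weight bound remains exponential in $d$, and we do not analyze discretization or score error. The lower bounds apply to (3) along (1); they do not cover jumps, stochastic weight increments or other trajectories. If $K\ge2$, one exponent exceeds $B/2$, and $d$ is not $o(P)$, the exact asymptotic constant remains open.

## Appendix A: Proofs of Lemma 6.5 and Proposition 6.7

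**Overview.** We average $h$ over each cluster. Each average equals the growth rate of that cluster's mass, up to an exponentially small error.

**Step 1 (the clusters).** Let $A_k$ and $C$ be the Gaussian convolutions of $e^{|a_k|^2/2}\delta_{a_k}$ and $\omega\nu$. Normalizing constants of the experts do not affect $h$, so we may use
$$\rho=\prod_k(A_k+C)^{\beta_k},\qquad\rho_A=\prod_kA_k^{\beta_k},\qquad\rho_C=C^B .$$
All expressions below, including time derivatives, are evaluated at $\tau=1$. With $\phi$ the standard Gaussian density,
$$A_k=\phi\,e^{a_k\cdot x},\qquad C=\phi\,e^L,\qquad L(x)=\log\omega+\log\int e^{x\cdot y-|y|^2/2}\,\nu(dy).$$
Since $\sum_k\beta_ka_k=0$, we have $\bar\rho_A=\mathcal N(0,I/B)$. Choose $\omega$ so that $\int\rho_C=\int\rho_A$. Then $\bar\rho_C=e^{BL}\bar\rho_A$. Write $\mathbb E_A,\mathbb E_C$ for the two expectations, and put
$$L_k=\log(C/A_k)=L-a_k\cdot x.$$

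**Step 2 (separation).** The support condition gives $\partial_1L\ge\delta R$. Under $\bar\rho_C$, conditionally on the other coordinates, the law of $x_1$ is therefore $\mathcal N(\delta R,1/B)$ tilted by a nondecreasing function. It stochastically dominates that Gaussian. For $H=\{x_1\le\delta R/2\}$, this gives
$$\bar\rho_C(H)\le e^{-B\delta^2P/8},\qquad\bar\rho_A(H^c)\le e^{-B\delta^2P/8}.$$
Put $\eta=\min(1,B\delta^2/32)$. Hölder's inequality on $H$ and on $H^c$ yields
$$\mathbb E_Ae^{\eta L}=\int\bar\rho_A^{\,1-\eta/B}\bar\rho_C^{\,\eta/B}\le2e^{-\eta\delta^2P/8}.$$
The same bound holds for $\mathbb E_Ce^{-\eta L}$.

By orthogonality, under either law $a_k\cdot x$ is independent of $L$, and is a centered Gaussian of variance at most $4P/B$. Since $2\eta^2/B\le\eta\delta^2/16$,
$$\mathbb E_Ae^{\eta L_k}\le2e^{-\eta\delta^2P/16},\qquad\mathbb E_Ce^{-\eta L_k}\le2e^{-\eta\delta^2P/16}.\tag{11}$$

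**Step 3 (cluster averages).** We may assume $h\in L^1(\rho)$, since otherwise its oscillation and variance are infinite. As $\rho_A,\rho_C\le\rho$, both cluster averages exist. Let $\mathcal D_A$ be the weighted divergence for $\rho_A$. Since $\log(\rho/\rho_A)=\sum_k\beta_k\log(1+e^{L_k})$,
$$h=\partial_t\log\rho_A+\mathcal D_Af+\sum_k\beta_k\frac{e^{L_k}}{1+e^{L_k}}\,(\partial_t+f\cdot\nabla)L_k.\tag{12}$$
All data points have norm at most $2R$. Differentiating the convolutions gives $|\nabla L_k|\le4R$ and $|\partial_tL_k|\le2R^2+4R|x|$. Hence
$$|(\partial_t+f\cdot\nabla)L_k|\le4R(1+M)(R+|x|).$$
For either cluster, (2) applied to the field $x$ gives $\mathbb E|x|^2\le d/B+2R\,\mathbb E|x|$, and so $\mathbb E|x|^2\le2d/B+4P$.

Now use Cauchy–Schwarz, the inequality $(e^z/(1+e^z))^2\le e^{\eta z}$, and (11). The $\mathbb E_A$-average of the last term of (12) is
$$O\big((1+M)(P+d)\,e^{-\eta\delta^2P/32}\big)=o(1).$$
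Equation (12) also shows that $\mathcal D_Af$ is integrable, so its average vanishes by (2). The argument for $C$ is identical, with $-L_k$ in place of $L_k$. Applying (2) and (7) to each cluster on its own gives
$$\mathbb E_Ah=\frac{(B-1)d}2-\frac12\sum_k\beta_k|a_k|^2+o(1),\qquad\mathbb E_Ch=\frac{B-1}2\big(d-\bar V(\nu)\big)+o(1).$$
Their difference is $\Gamma+o(1)$, which proves the oscillation bound.

**Step 4 (variance).** Let $K=1$, so $a_1=0$. Rescale so that $\int\rho_A=\int\rho_C=1$. From $(1+u)^B\le1+2^Bu$ on $[0,1]$,
$$\rho\le\rho_A(1+2^Be^{\eta L})+\rho_C(1+2^Be^{-\eta L}).$$
By (11), $Z=\int\rho\le2+o(1)$. Also $|\rho_C-\rho_A|\le\rho$. Cauchy–Schwarz gives
$$|\mathbb E_Ch-\mathbb E_Ah|^2\le Z\,(\operatorname{Var}_{\bar\rho}h)\int\frac{(\rho_C-\rho_A)^2}{\rho}\le(4+o(1))\operatorname{Var}_{\bar\rho}h.$$
This proves Lemma 6.5. $\blacksquare$

**Proof of Proposition 6.7.** Let $\omega_t$ be the balancing weight of Step 1 at time $t$, after rescaling to $\tau=1$. The growth rates in Step 3 give
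$$B\,|\partial_t\log\omega_t|=\tfrac12|B-1|\,\bar V.$$
Applying (2) to $m-x$ gives $\bar V=d-B\,\mathbb EQ\le d$. Thus $|\log\omega_t|=O(\log P)$.

Replacing $\omega_t$ by $1$ leaves $\bar\rho_A$ and $\bar\rho_C$ unchanged and shifts $L$ by $O(\log P)$. The bounds (11) lose only a power of $P$, so Step 3 still applies. Lemma 6.6(i) completes the proof. $\blacksquare$

## Appendix B: Proof of Lemma 6.6

**(i) The cube.** Center the cube at the origin. The smoothed density is proportional to $\prod_iq(x_i)$, where $q(z)=\Phi(\ell-z)-\Phi(-\ell-z)$ and $\Phi$ is the Gaussian distribution function. Applying (2) to $m-x$ gives
$$\bar V=d-Bd\,\frac{\int q^{B-2}(q')^2}{\int q^B}.$$
For $\ell\ge1$ and $z\ge0$, log-concavity of $\Phi$ gives $\frac12\Phi(\ell-z)\le q(z)\le\Phi(\ell-z)$. Also $|q'(z)|\le\phi(\ell-z)$. Since $q$ is even, the numerator is at most a constant times $\int_{\mathbb R}\Phi^{B-2}\phi^2<\infty$. The denominator is at least $2\ell\,4^{-B}$. Hence $\bar V\to d$.

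**(ii) The sphere.** Directions orthogonal to the affine subspace factor out and contribute no posterior variance. We may therefore take a centered sphere in $\mathbb R^n$.

**Step 1 (posterior mean).** Put $r=|x|$, and let $z_j$ be the positive zeros of the Bessel function $J_{n/2-1}$. The integral and product formulas for Bessel functions [15] give
$$\int e^{x\cdot y}\,\nu(dy)=\prod_j\Big(1+\frac{P'r^2}{z_j^2}\Big).$$
Thus $m(x)=u(r)x$, where $u(r)=\sum_j2P'/(z_j^2+P'r^2)$ decreases to zero. The function $ru(r)$ increases, because its derivative is the radial posterior variance. Since $V=\nabla\cdot m=nu+ru'$,
$$(n-1)u\le V\le nu,\qquad V+u^2r^2=P'.\tag{13}$$

**Step 2 (the typical radius).** By continuity, there is $r_*$ with $B(1-u_*)r_*^2=n$, where $u_*=u(r_*)<1$. By (13),
$$nu_*^2=B(1-u_*)\big(P'-V(r_*)\big)\ge B(1-u_*)(P'-nu_*).$$
So $v=nu_*$ satisfies $v^2\ge B(n-v)(P'-v)$. This inequality fails on $[0,c(P',n))$, and therefore $nu_*\ge c(P',n)$.

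**Step 3 (concentration).** Under $\bar\rho$, the log-density of $Y=\log(r/r_*)$ has derivative $n-B(1-u(r))r^2$. Integration by parts and the monotonicity of $u$ give
$$1=\mathbb E\big[Y\big(B(1-u)r^2-n\big)\big]\ge n\,\mathbb E\big[Y(e^{2Y}-1)\big]\ge2n\,\mathbb EY_+^2 .$$
Because $u$ decreases and $ru$ increases, $u(r)\ge u_*e^{-Y_+}\ge u_*(1-Y_+)$. By (13),
$$\bar V\ge(n-1)\,u_*\big(1-(2n)^{-1/2}\big).$$
Step 2 finishes the proof. $\blacksquare$

## Appendix C: Exactness of the weighted sampler

Fix a finite time interval $[t_0,t]$ and put $a=f^\star+\frac{g^2}2\nabla\log\rho$. This field is smooth in space with at most linear growth, so (3) does not explode. The rate (10) is smooth and bounded above. By (4),
$$\partial_t\rho=-\nabla\cdot(a\rho)+\tfrac{g^2}2\nabla\cdot\nabla\rho+h\rho .$$
Let $\chi_n=\chi(\cdot/n)$, where $0\le\chi\le1$ is smooth, equals one on the unit ball, and vanishes outside radius two. Then $\chi_n\rho$ solves the same equation with an additional source $e_n$. Linear growth gives $|e_n|\le\text{const}\cdot\rho\,\mathbf 1_{|x|\ge n}$, so $\iint|e_n|\to0$.

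For $\varphi\in C_c^\infty$, let $u_n$ be the classical Feynman–Kac solution of the backward equation with drift $\chi_{2n}a$, potential $\chi_{2n}h$ and terminal value $\varphi$. These functions are uniformly bounded because $h$ is bounded above. By nonexplosion, $u_n(t_0,x)\to\mathbb E[w_t\varphi(x_t)\mid x_{t_0}=x]$. Pairing the two equations gives
$$\int\varphi\,\chi_n\rho_t-\int u_n(t_0,\cdot)\,\chi_n\rho_{t_0}=\iint u_ne_n\longrightarrow0 .$$
Hence $\mathbb E[w_t\varphi(x_t)]=Z_{t_0}^{-1}\int\varphi\,\rho_t$. $\blacksquare$
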